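\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Sym}{\mathbb{S}}
\newcommand{\Wi}{\mathcal{W}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ind}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}
\newcommand{\proofpart}[1]{\begin{flushleft}\underline{\it #1}\end{flushleft}}

\begin{document}

\title{Sample and Event Complexity of Discrete-Time Multivariable Extremum Seeking on Quadratic Maps}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how many samples and how many control updates are needed to optimize an unknown static quadratic map with $n$ inputs and a noise-free output. The input is driven by an integrator with a zero-order hold, and every change of the held signal, probing included, counts as an event. Suppose that the Hessian eigenvalues lie in a known interval with endpoint ratio $\kappa\geq 2$. We prove that reducing the optimality gap by a factor $\eps\leq 1/2$ takes $\Theta(n\min\{n,\sqrt{\kappa}\ln(1/\eps)\})$ samples, and the same order of events, in the worst case and with absolute constants. The lower bound covers every dither, filter and triggering rule, randomized controllers that succeed with probability $1/2$, and even arbitrary adaptive linear measurements of the coefficients of the map. For exact optimization, and already for $\kappa\geq Cn^{2}$ and $\eps\leq cn^{-17}$, the minima are exactly $n(n+3)/2$ samples after the initial one and $\lceil n(n+3)/4\rceil$ events. These are the costs of identifying the whole map. The lower bounds come from a volume-preserving deformation that makes the Hessian nearly singular without changing anything the controller has seen.
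\end{abstract}

\begin{IEEEkeywords}
Extremum Seeking; Event-Triggered Control; Derivative-Free Optimization; Fundamental Limits; Discrete-Time Systems.
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{A}{} controller that optimizes a process without a model spends two resources. It spends time collecting measurements, and it spends communication and actuator effort whenever it changes its command. \textit{Extremum seeking} is concerned with turning measurements into progress, and \textit{event-triggered control} with avoiding unnecessary commands. A design that combines them can only be judged against the smallest amounts of the two resources with which the task can be done.

Extremum seeking (ES) \cite{KW} perturbs the input of an unknown map and correlates the response with the perturbation. Only one number is measured per sample, so the gradient of a map with $n$ inputs has to be assembled over time. Gradient-based schemes slow down when the Hessian is ill-conditioned. Newton-based schemes \cite{GKN} remove this dependence, but first have to estimate the Hessian.

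Event-triggered control \cite{Tab} holds the command until the measurements call for a new one. Rodrigues, Oliveira, Krsti\'c and Allg\"ower \cite{ROKA1,ROKA} insert such a hold before the integrator of a discrete-time ES loop on a quadratic map, and report a large reduction in the number of updates; see also \cite{ROKJ} for continuous time. These works analyze particular triggering rules. They leave open how few updates are possible, how fast any such loop can converge, and whether seeking the extremum is cheaper than identifying the map.

We answer these questions for the noise-free quadratic maps of \cite{ROKA}, counting the moves made for probing as updates. For condition number at most $\kappa\geq2$ and relative accuracy $\eps\leq1/2$, the minimum numbers of samples and of events are both of order
\begin{equation}
\Phi(n,\kappa,\eps):=n\,\min\big\{n,\ \sqrt{\kappa}\,\ln(1/\eps)\big\} \label{eq:Phi}
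\end{equation}
(Theorem~\ref{thm:rate}). Thus no controller improves by more than a constant factor on the better of two elementary methods, conjugate gradients with finite differences and full identification. For $\eps=0$, or for $\kappa\geq Cn^2$ and $\eps\leq cn^{-17}$, not a single sample or event can be saved relative to identification (Theorem~\ref{thm:exact}).

The sample bound is also the complexity of minimizing a strongly convex quadratic from exact function values. Upper bounds of order $n\sqrt\kappa$ times a logarithm are classical \cite{NW,NS}. Lower bounds that rely on measurement noise \cite{Sh13} do not apply, because an exact sample carries unlimited information. For gradient queries, the bound $\sqrt\kappa\ln(1/\eps)$ is known in sufficiently large dimension for deterministic \cite{NY} and randomized \cite{DEM,Sh26} methods, and Wishart matrices give a bound of order $n$ for ill-conditioned problems \cite{BHSW}. These bounds lack the factor $n$ that separates a value from a gradient. Kerger \cite{Ker} obtains a nearly quadratic bound from exact values, for convex functions that are not quadratic.

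The closest work is that of Dorn \textit{et al.} \cite{Dorn}, who obtain a dimension factor for adaptive exact values on Wishart quadratics by bounding the posterior mean of the inverse Hessian. We take from them the description of the posterior as a restricted Wishart density, the comparison inequality and trace identity of Lemma~\ref{lem:comparison}, and the idea of combining the two. To our knowledge, the full law (\ref{eq:Phi}), in which $\ln(1/\eps)$ multiplies $n\sqrt\kappa$ all the way up to the cost of identification, and the exact counts are new. Exact counts of a related kind go back to Rabin \cite{Rab}. They do not follow from counting unknowns: a nonsymmetric linear system can be solved from about half as many adaptive measurements as it has coefficients \cite{Brown}.

The idea of the proofs is the following. The maps consistent with the data form an affine space. If the data determine the optimum accurately, the optimum hardly varies on that space. We move inside the space until the Hessian is nearly singular, and reach a nearly singular map whose optimum has not escaped to infinity. Such maps are rare. The move preserves volume however the controller adapts, and after $N$ measurements it loses only a factor $\exp(O(1+N/(n\sqrt\kappa)))$ in probability density. Accurate controllers would therefore produce too many rare maps. Rank-one changes of measure were used in a different way for gradient queries in \cite{SER}. No averaging argument is needed, and no result of \cite{ROKA} is used.

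\section{Preliminaries}

\textbf{Notation.} The Euclidean and spectral norms are denoted by $\|\cdot\|$. The space $\Sym^d$ of symmetric $d\times d$ matrices carries the inner product $\langle A,B\rangle=\tr(AB)$, the norm $\|\cdot\|_F$, the corresponding Lebesgue measure, and the Loewner order $\preceq$. For $A\succ0$ we write $\|B\|_A=\|A^{-1/2}BA^{-1/2}\|_F$. All decision rules are Borel. The letters $c$ and $C$, with or without indices, denote positive absolute constants.

The squares of an orthonormal basis of $\Sym^d$ sum to $\frac{d+1}2I$. Hence every orthonormal family satisfies
\begin{equation}
\textstyle\sum_i B_i^2\preceq\frac{d+1}{2}I. \label{eq:squares}
\end{equation}
If $\xi$ is uniform on the unit sphere of $\R^d$, $d\geq2$, then
\begin{align}
\E[(\xi^\top B\xi)(\xi^\top B'\xi)]&=\frac{\tr B\,\tr B'+2\langle B,B'\rangle}{d(d+2)}, \label{eq:sphere1}\\
\Prob(|\xi^\top x|\leq r)&\leq r\sqrt d/\|x\|. \label{eq:sphere2}
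\end{align}

\begin{definition}[Wishart Law, \cite{Mui}]
Let $d\geq2$, let $2\zeta$ be a nonnegative integer, and put $m=\zeta+(d+1)/2$. The law $\Wi(d,\zeta)$ has density $p(A)\propto(\det A)^\zeta e^{-\tr A}$ for $A\succ0$, and $p(A)=0$ otherwise. It is the law of $\frac12ZZ^\top$, where $Z$ is a $d\times2m$ standard Gaussian matrix.
\end{definition}

We use the following standard facts. For a unit vector $b$, the variable $\gamma=1/(b^\top A^{-1}b)$ has the Gamma law with shape $\zeta+1$ and unit scale. It is independent of $\|\gamma A^{-1}b\|^{-2}$, which has the Beta law with parameters $\zeta+\frac32$ and $\frac{d-1}2$ \cite[Thms.~3.2.10 and 3.2.12]{Mui}. Also $\E A=mI$. For $\zeta\geq3$ it follows that
\begin{equation}
\begin{gathered}
\E A^{-1}=I/\zeta,\qquad \E\tr A^{-2}\leq 2md/\zeta^{3},\\
\E\,\|A^{-1}b\|^{-1}\leq 3\zeta^{3/2}/\sqrt d.
\end{gathered}\label{eq:moments}
\end{equation}
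Next, $\E\|Z\|\leq2\sqrt{2m}$, and with probability at least $1-2e^{-d/2}$ all singular values of $Z$ are within $2\sqrt d$ of $\sqrt{2m}$ \cite{DS}. For $\zeta\geq1$ the pseudoinverse satisfies $\E\|Z^\dagger\|\leq3\sqrt{2m}/(2\zeta)$ \cite[Prop.~10.2]{HMT}. Together with Markov's inequality, these facts show that for $d\geq10$ the spectrum of $A$ lies, with probability at least $0.98$, in a deterministic interval $[\mu,\bar\kappa\mu]$ with $\mu>0$ and
\begin{equation}
\bar\kappa=\begin{cases}(10^{7}d/\zeta)^2, & 1\leq\zeta<100d,\\ 2, & \zeta\geq100d.\end{cases}\label{eq:spectrum}
\end{equation}

\section{Problem Formulation}

We consider the static map
\begin{equation}
y[k]=Q(\theta[k])=Q^*+\tfrac12(\theta[k]-\theta^*)^\top H(\theta[k]-\theta^*), \label{eq:map}
\end{equation}
where $Q^*\in\R$, $\theta^*\in\R^n$ and $H\in\Sym^n$ are unknown.

\begin{assumption}\label{as:class}
The output is measured exactly, and $I\preceq H\preceq\kappa I$ for a known $\kappa$.
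\end{assumption}

Other known spectral intervals, and maximization, reduce to this case by scaling the output. We place the origin at the initial input and write $g=-H\theta^*$, so that
\begin{equation}
Q(\theta)-Q(0)=g^\top\theta+\tfrac12\theta^\top H\theta. \label{eq:linear}
\end{equation}

\subsection{Event-Triggered Controllers}

The input is the state of an integrator with period $h>0$,
\begin{equation}
\theta[k+1]=\theta[k]+hu[k],\qquad\theta[0]=0. \label{eq:integrator}
\end{equation}

\begin{definition}[Controller]\label{def:controller}
At each step $k$, a controller uses $y[0],\dots,y[k]$ and an independent random seed either to choose $u[k]\in\R^n$ or to stop and return an estimate $\hat\theta$. If it stops at step $k$, it has used $k$ \emph{samples}. An \emph{event} is the choice of $u[0]$ or of a value $u[k]\neq u[k-1]$. The controller is \emph{$\eps$-accurate} if, on every map satisfying Assumption~\ref{as:class}, it stops, and with probability at least $1/2$
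\begin{equation}
Q(\hat\theta)-Q^*\leq\eps\,\big(Q(0)-Q^*\big). \label{eq:accuracy}
\end{equation}
We denote by $N_s$ and $N_e$ the smallest worst-case numbers of samples and of events, respectively, among $\eps$-accurate controllers.
\end{definition}

Memory and computation are unrestricted. When events are counted, the trigger may watch the output for as long as it likes. Driving the input to $\hat\theta$ and resting there takes two further events.

Any input sequence starting at the origin can be generated by (\ref{eq:integrator}). Hence the loop of \cite{ROKA}, which adds a sinusoidal dither after the integrator, is a controller in this sense once it is stopped, and the sample bounds apply to it directly. Our event count differs from the one in \cite{ROKA}, because it charges for the dither. Without this charge the question would be empty: a free dither whose points lie on no quadric identifies (\ref{eq:map}) with no update at all.

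\subsection{Linear Measurements}

A \emph{linear-measurement algorithm} asks for the values of linear functionals of $(H,g)$ and then returns $\hat\theta$. Each functional may depend on the earlier answers and on a random seed. Let $N_\ell$ be the smallest worst-case number of measurements with which (\ref{eq:accuracy}) can be achieved, with probability at least $1/2$, on every map satisfying Assumption~\ref{as:class}.

\begin{lemma}\label{lem:reduction}
$N_e\leq N_s$, $N_\ell\leq N_s$ and $N_\ell\leq2N_e$.
\end{lemma}

\begin{proof}
There is at most one event per sample. For the other claims, simulate the controller on the map with parameters $(H,g)$ and $Q(0)=0$. By (\ref{eq:linear}), a sample is one linear measurement. After an event at the point $\theta$ with held value $u$, the outputs are
\[
Q(\theta+jhu)=Q(\theta)+jh\,u^\top(g+H\theta)+\tfrac12(jh)^2u^\top Hu.
\]
Since $Q(\theta)$ is already known, two measurements determine all outputs up to and including the next event, and therefore also the time of that event.
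\end{proof}

On maps that violate Assumption~\ref{as:class}, we cut an algorithm off at its budget and let it return $0$ if it gives no answer.

\subsection{Matrices Consistent with the Data}

\begin{definition}[Scheme]
A \emph{scheme of length $N$} on $\Sym^d$ selects orthonormal matrices $B_1,\dots,B_N$ and observes $\tau_i=\langle B_i,A\rangle$, where $B_i$ is a function of $\tau_1,\dots,\tau_{i-1}$. Its \emph{record} is $\tau=(\tau_1,\dots,\tau_N)$, and $W(\tau)$ is the orthogonal complement of $B_1,\dots,B_N$.
\end{definition}

Every deterministic algorithm that makes at most $N\leq\dim\Sym^d$ linear measurements of $A$ can be simulated by a scheme of length $N$. To do so, orthonormalize the measurements, and replace redundant or missing ones by new ones.

The matrices with record $\tau$ form the affine space $F(\tau)=\sum_i\tau_iB_i+W(\tau)$. Splitting off $B_1,\dots,B_N$ one at a time with Fubini's theorem gives, for every Borel $\varphi\geq0$,
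\[
\int_{\Sym^d}\varphi(A)\,dA=\int_{\R^N}\int_{F(\tau)}\varphi(A)\,dA\,d\tau.
\]
This formula, and translation invariance of its inner integral, give the following lemma.

\begin{lemma}\label{lem:shear}
(i) If $A$ has density $p$, its conditional density given $\tau$ is proportional to the restriction of $p$ to $F(\tau)$.

(ii) If $B(\tau)\in W(\tau)$ for all $\tau$, the map $A\mapsto A+B(\tau(A))$ preserves both the record and Lebesgue measure.
\end{lemma}

\section{Complexity Analysis}

Theorem~\ref{thm:rate} gives the order of the three complexities, uniformly in the parameters.

\begin{theorem}\label{thm:rate}
There is an absolute constant $c>0$ such that, under Assumption~\ref{as:class}, for all $n\geq1$, $\kappa\geq2$ and $0<\eps\leq1/2$, each $N\in\{N_s,N_e,N_\ell\}$ satisfies
\begin{equation}
c\,\Phi(n,\kappa,\eps)\leq N\leq10\,\Phi(n,\kappa,\eps),
\end{equation}
with $\Phi$ given by (\ref{eq:Phi}).
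\end{theorem}

\begin{proof}
By Lemma~\ref{lem:reduction}, it suffices to bound $N_s$ from above and $N_\ell$ from below.

\proofpart{A. Upper Bound}

Let $e_1,\dots,e_n$ be the coordinate vectors. The values of $Q$ at $0$, at the $e_i$, and at the $e_i+e_j$ with $i\leq j$ determine $(H,g)$. Hence
\begin{equation}
N_s\leq n(n+3)/2\leq2n^2. \label{eq:identify}
\end{equation}
Central differences are exact for (\ref{eq:map}), so a gradient costs $2n$ samples and an exact line search costs three. After $j$ iterations of conjugate gradients, the relative gap is at most $4\big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\big)^{2j}\leq4e^{-4j/\sqrt\kappa}$ \cite[Sec.~5.1]{NW}. Therefore
\[
N_s\leq(2n+3)\Big\lceil\tfrac{\sqrt\kappa}{4}\ln\tfrac4\eps\Big\rceil\leq10\,n\sqrt\kappa\,\ln\tfrac1\eps.
\]

\proofpart{B. Lower Bound}

We use Theorem~\ref{thm:value} of Appendix~B, with its constants $c_0$ and $C_0$. It bounds the accuracy with which a scheme can estimate $f(A)=b^\top A^{-1}b$ for a Wishart matrix $A$ and a fixed unit vector $b$.

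First, $N_\ell\geq1$. Indeed, for $H=I$ and $\theta^*\in\{e_1,10e_1,100e_1\}$, the three sets of estimates satisfying (\ref{eq:accuracy}) are disjoint. We may therefore assume $n\geq\max\{10,1/c_0\}$, and it suffices to bound $N_\ell+1$. We may also assume $\kappa\leq n^2$, because $N_\ell$ is nondecreasing in $\kappa$ and $\Phi(n,n^2,\eps)\geq n^2\ln2$.

Put $C_1=\max\{C_0,10^7\}$ and $\zeta=\lceil C_1n/\sqrt\kappa\rceil$, so that
\begin{equation}
C_1\leq\zeta\leq2C_1n/\sqrt\kappa. \label{eq:zeta}
\end{equation}
Draw $A\sim\Wi(n,\zeta)$ and set $H=A/\mu$, $g=-b/\mu$, with $\mu$ as in (\ref{eq:spectrum}). Then Assumption~\ref{as:class} holds with probability at least $0.98$, and $Q(0)-Q^*=f(A)/(2\mu)$.

Let $j\geq1$ be an integer. Run an optimal linear-measurement algorithm $20j$ times with independent seeds. After each run, measure $Q-Q(0)$ at the returned point, and start the next run from the best point $\theta$ found so far, the origin included. This is possible because the translated map has parameters $(H,g+H\theta)$, which are linear in $(H,g)$. Under Assumption~\ref{as:class}, each run reduces the gap by the factor $\eps$ with conditional probability at least $1/2$. By Hoeffding's inequality, at least $j$ runs do so with probability at least $0.99$.

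Let $\hat\theta$ be the best point found, and put $\hat f=2\mu(Q(0)-Q(\hat\theta))$. Since $f(A)\leq100/\zeta$ with probability at least $0.99$,
\[
\Prob\big(|f(A)-\hat f|\leq100\,\eps^j/\zeta\big)\geq0.9.
\]
This remains true for some fixed value of the seeds. After adding $\tr A$ as a first measurement, we obtain a scheme of length $N=\max\{n,21j(N_\ell+1)\}$, provided that $N\leq c_0n^2$. In that case Theorem~\ref{thm:value} gives
\[
100\,\eps^j\geq\zeta^{-3}\exp\big(-C_0(1+\zeta N/n^2)\big).
\]
Since $\zeta/n\leq2C_1$, there is an absolute constant $C_2$ such that
\begin{equation}
j\ln\tfrac1\eps\leq C_2\ln\zeta+21C_0\,j\,\zeta\,(N_\ell+1)/n^2. \label{eq:restart}
\end{equation}

Choose $j=\lceil2C_2\ln\zeta/\ln(1/\eps)\rceil$. If $N\leq c_0n^2$, then (\ref{eq:restart}) yields $N_\ell+1\geq n^2\ln(1/\eps)/(42C_0\zeta)$. Otherwise $N_\ell+1>c_0n^2/(21j)$, where $j\leq1+2C_2\zeta/\ln(1/\eps)$. In both cases
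\[
N_\ell+1\geq c\,n^2\min\{1,\ \ln(1/\eps)/\zeta\},
\]
and (\ref{eq:zeta}) completes the proof.
\end{proof}

Theorem~\ref{thm:rate} is a limit on speed. Suppose that $\kappa\geq2$ and that a controller stops within $k<cn^2$ samples, or within $k<cn^2$ events. Then there is a map satisfying Assumption~\ref{as:class} on which, with probability greater than $1/2$,
\begin{equation}
Q(\hat\theta)-Q^*>\tfrac12\exp\Big(-\frac{k}{cn\sqrt\kappa}\Big)\big(Q(0)-Q^*\big).
\end{equation}
In particular, no Newton-type design can guarantee to halve the gap, independently of the conditioning, in $o(n^2)$ samples. Moreover, a gradient consists of $n$ linear measurements. Randomized methods therefore need order $\min\{n,\sqrt\kappa\ln(1/\eps)\}$ gradients in every dimension.

The next theorem gives the exact value at which the complexity saturates.

\begin{theorem}\label{thm:exact}
There are absolute constants $c,C>0$ with the following property. Let Assumption~\ref{as:class} hold, let $n\geq1$, and suppose that either $\eps=0$ and $\kappa>1$, or $\eps\leq cn^{-17}$ and $\kappa\geq Cn^2$. Then
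\begin{equation}
N_s=N_\ell=\frac{n(n+3)}2,\qquad N_e=\Big\lceil\frac{n(n+3)}4\Big\rceil.
\end{equation}
\end{theorem}

\begin{proof}
We show that identification is possible at these costs, and then that nothing cheaper locates the optimum.

\proofpart{A. Identification}

The bound on samples is (\ref{eq:identify}). By Lemma~\ref{lem:path} of Appendix~C, there is a polygonal path from the origin with $\lceil n(n+3)/4\rceil$ segments on which no nonzero polynomial of degree at most two vanishes. Traverse each segment in two steps with constant $u$. The values at its ends and midpoint determine $Q$ on that segment. Hence the data determine $Q$, and with it $\theta^*$.

\proofpart{B. No Measurement Can Be Saved}

By Lemma~\ref{lem:reduction}, it remains to rule out an algorithm with at most $n(n+3)/2-1$ linear measurements. Let $d=n+1$, $b=e_d$ and $\lambda=1/(10d)$. Draw
\[
A=\begin{bmatrix}A_{11}&a\\ a^\top&a_{dd}\end{bmatrix}\sim\Wi(d,0),\qquad(H,g)=(A_{11},a)/\lambda.
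\]
Run the algorithm, put $\hat x=(\hat\theta^\top,1)^\top$, and make one more measurement, $\hat\gamma=\hat x^\top A\hat x$. For each seed, this gives a scheme of length $n(n+3)/2=\dim\Sym^d-1$, and $z=\hat x/\hat\gamma$ is a function of its record.

For $x=(\theta^\top,1)^\top$ we have $x^\top Ax=a_{dd}+2\lambda(Q(\theta)-Q(0))$. The minimum of this expression is $\gamma=1/(b^\top A^{-1}b)\geq\lambda_{\min}(A)$. Thus (\ref{eq:accuracy}) implies $\hat\gamma-\gamma\leq\eps\|A\|$. Since
\[
(Az-b)^\top A^{-1}(Az-b)=\frac1\gamma-\frac1{\hat\gamma},
\]
it also implies
\begin{equation}
\|Az-b\|\leq\sqrt\eps\,\|A\|/\lambda_{\min}(A). \label{eq:residual}
\end{equation}

Suppose $\eps=0$. By Theorem~\ref{thm:last} of Appendix~B, $\Prob(Az=b)=0$. The law of $(H,g)$ has a positive density on $\{H\succ0\}\times\R^n$. Hence, for almost every $(H,g)$, the algorithm returns $\theta^*$ with probability zero. This settles the first case.

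In the second case, $\Prob(A\succeq\lambda I)=e^{-d\lambda}\geq0.9$, and $\Prob(\|A\|\leq300d)\geq0.9$ by Markov's inequality for $\|Z\|$. On both events, $I\preceq H\preceq3000d^2I$, so Assumption~\ref{as:class} holds if $C=12000$. By (\ref{eq:residual}), with probability at least $0.4$,
\begin{gather*}
A\succeq\lambda I,\qquad\tr A\leq T:=300d^2,\\
\|Az-b\|\leq r:=3000d^2\sqrt\eps.
\end{gather*}
Theorem~\ref{thm:last}, with $s=1/(40T^2d^{3/2})$, bounds this probability by $0.1+C_3d^{17/2}\sqrt\eps$. This is smaller than $0.4$ if $\eps\leq cn^{-17}$ with $c$ small enough, a contradiction.
\end{proof}

\section{Numerical Example}

The following exact computation illustrates Theorem~\ref{thm:exact} on the map used in \cite{ROKA}, with $H=\left[\begin{smallmatrix}100&30\\30&20\end{smallmatrix}\right]$, $Q^*=100$, optimizer $(2,4)$ and initial input $(2.5,5)$. In coordinates centered at the initial input, $\theta^*=(-0.5,-1)$ and $y[0]=137.5$. Events at $k=0,2,4$ produce the data
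\begin{center}
\begin{tabular}{c|ccccc}
$k$&1&2&3&4&5\\\hline
$\theta_1[k]$&0.1&0.2&0.1&0&0\\
$\theta_2[k]$&0&0&0.1&0.2&0.1\\
$y[k]$&146&155.5&149.9&144.9&141.1
\end{tabular}
\end{center}
These three events and five samples determine the map.

Before the third event, the data are matched by every map $Q(\theta)+\alpha\theta_2(\theta_1+\theta_2-0.2)$. Its Hessian is positive definite for $|\alpha-70|<\sqrt{6000}$, and its optimizer has second coordinate
\[
\theta_2^*(\alpha)=\frac{100\alpha-1100}{1100+140\alpha-\alpha^2}.
\]
This tends to $-\infty$ and $+\infty$ at the two ends of the interval, where the Hessian becomes singular. Thus, in the absence of spectral bounds, one missing sample leaves $\theta_2^*$ completely undetermined. Appendix~B shows that an adaptive choice of measurements cannot remove this effect.

\section{Conclusions}

On noise-free quadratic maps with $\kappa\geq2$ and $\eps\leq1/2$, extremum seeking needs $\Theta(n\min\{n,\sqrt\kappa\ln(1/\eps)\})$ samples. Once probing is counted, it needs the same order of events. The best triggering rule therefore saves only a constant factor over the best controller that updates at every sample. In the regimes of Theorem~\ref{thm:exact} this factor is two, up to rounding, and optimization costs exactly as much as identification.

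The lower bounds carry over to every problem class that contains these maps, including smooth strongly convex maps and plants with additional dynamics. The upper bounds use exact measurements and the quadratic form of the map. We have not tried to optimize the absolute constants or the exponent $17$. Determining the leading constant when $\sqrt\kappa\ln(1/\eps)$ is much smaller than $n$ remains open.

\appendices
\section*{Appendix}

\subsection{Wishart Densities on Affine Subspaces}

The following comparison is \cite[Thm.~A.1]{Dorn}, and the trace identity is also used there. We include a proof for completeness. It follows the $L^2$ method for matrix-weighted Brascamp--Lieb inequalities \cite{CE}.

\begin{lemma}\label{lem:comparison}
Let $\zeta\geq3$. Let $A$ have the normalized restriction of the density of $\Wi(d,\zeta)$ to an affine subspace of dimension $D$ that contains a positive definite matrix. Then
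\begin{align}
\zeta\,\E A^{-1}&\preceq m\,(\E A)^{-1}, \label{eq:comparison}\\
\zeta\tr(\E A^{-1}\,\E A)&=\zeta d+D. \label{eq:trace}
\end{align}
\end{lemma}

\begin{proof}
The case $D=0$ is immediate. Otherwise write $A=A_0+\sum_{j=1}^Dt_jG_j$ with linearly independent $G_j$. The density is proportional to $e^{-\psi(t)}$, where $\psi=\tr A-\zeta\ln\det A$, and it vanishes on the boundary of its support. Integration by parts gives
\[
D=\E[\nabla\psi^\top(t-\E t)]=\E\tr[(I-\zeta A^{-1})(A-\E A)],
\]
which is (\ref{eq:trace}).

Subscripts on $\psi$ and $\phi$ will denote derivatives in $t$. The matrix $\psi_{jk}=\zeta\tr(A^{-1}G_jA^{-1}G_k)$ is positive definite. For large $R$, the set $\Omega=\{\psi<R\}$ is therefore a bounded smooth convex domain. It suffices to prove (\ref{eq:comparison}) with expectations conditioned on $\Omega$, and then let $R\to\infty$.

Fix $v\in\R^d$, and put $x=A^{-1}v$, $\bar x=(\E A)^{-1}v$ and
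\[
V=\E[(x-\bar x)^\top A(x-\bar x)]=v^\top\big(\E A^{-1}-(\E A)^{-1}\big)v.
\]
Since $\E[A(x-\bar x)]=0$, the Lax--Milgram lemma gives a solution $\phi:\Omega\to\R^d$ of the Neumann problem
\[
\textstyle\sum_j\partial_j(e^{-\psi}A\phi_j)=e^{-\psi}A(x-\bar x),\qquad\partial_\nu\phi=0\ \text{on }\partial\Omega,
\]
where $\nu$ is the outer unit normal. With $\Gamma_j=A^{-1}G_j-\psi_jI$, the equation reads
\begin{equation}
\textstyle\sum_j(\partial_j+\Gamma_j)\phi_j=x-\bar x. \label{eq:poisson}
\end{equation}
Its principal part is the Laplacian, so $\phi$ is smooth up to the boundary. Put $z=\sum_jG_j\phi_j$. Since $\partial_kx=-A^{-1}G_kx$, integration by parts gives
\begin{equation}
\textstyle V=-\sum_k\E[\phi_k^\top A\,\partial_kx]=\E[x^\top z]. \label{eq:V1}
\end{equation}

Now compute $\partial_kx$ from (\ref{eq:poisson}) instead, using $\partial_k\Gamma_j=-A^{-1}G_kA^{-1}G_j-\psi_{jk}I$, and integrate by parts once more:
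\begin{align*}
V={}&\textstyle\E[z^\top A^{-1}z]+\sum_{j,k}\E[\psi_{jk}\,\phi_j^\top A\phi_k]\\
&\textstyle+\sum_{j,k}\E[\phi_{jk}^\top A\phi_{jk}]+\text{boundary term}.
\end{align*}
Up to a positive weight, the boundary integrand is $-\sum_{j,k}\nu_j\phi_k^\top A\phi_{jk}$. The gradient of each component $\phi^a$ is tangent to $\partial\Omega$. Differentiating $\partial_\nu\phi^{a'}=0$ along it turns the integrand into $\sum_{a,a'}A_{aa'}\,\mathrm{II}(\nabla\phi^a,\nabla\phi^{a'})$, where $\mathrm{II}$ is the second fundamental form. This is nonnegative because $\Omega$ is convex. So the last two terms may be dropped.

At a given point, change the coordinates $t$ linearly so that the matrices $A^{-1/2}G_jA^{-1/2}$ are orthonormal. Then $\psi_{jk}=\zeta\delta_{jk}$, and (\ref{eq:squares}) gives
\[
z^\top A^{-1}z\leq\frac{d+1}{2\zeta}\sum_{j,k}\psi_{jk}\,\phi_j^\top A\phi_k.
\]
Neither side depends on the coordinates. Hence $V\geq\frac{2m}{d+1}\E[z^\top A^{-1}z]$. By (\ref{eq:V1}), also $V^2\leq\E[x^\top Ax]\,\E[z^\top A^{-1}z]$. Therefore $V\leq\frac{d+1}{2m}v^\top\E[A^{-1}]v$, which is (\ref{eq:comparison}).
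\end{proof}

\subsection{Adaptive Measurements Near Singular Matrices}

Throughout this appendix, $b\in\R^d$ is a fixed unit vector and $f(A)=b^\top A^{-1}b$.

\subsubsection{Preliminaries}

The first lemma limits how far a scheme can concentrate its measurements on the directions in which $A$ is small.

\begin{lemma}\label{lem:share}
Let $\zeta\geq3$ and $A\sim\Wi(d,\zeta)$, and consider a scheme of length $N$.
\begin{enumerate}
\item[(i)] If $0\preceq M\preceq I$ is a function of the record, then
\[
\zeta\,\E\tr(A^{-1}M)\leq2\,\E\tr M+2N/m.
\]
\item[(ii)] $\zeta^2\,\E\sum_{i=1}^N\|B_i\|_A^2\leq20N+4md/\zeta$.
\item[(iii)] $\E\langle\zeta A^{-1}-I,B_i\rangle^2=\zeta\,\E\|B_i\|_A^2$ for each $i$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $X=\zeta\,\E[A^{-1}|\tau]$ and $Y=\E[A|\tau]/m$, so that $\E X=\E Y=I$. Lemmas~\ref{lem:shear}(i) and \ref{lem:comparison} give $Y\preceq X^{-1}$ and $\tr(XY)=d-N/m$. In an orthonormal eigenbasis of $X$, the diagonal entries $x_i$ of $X$ and $y_i$ of $Y$ thus satisfy $x_iy_i\leq1$. Consequently
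\[
x_i+y_i-2x_iy_i\geq\max\{x_i-2,\,0\}.
\]
Summing and taking expectations gives $\E\sum_i\max\{x_i-2,0\}\leq2N/m$. The claim follows because $\tr(XM)\leq2\tr M+\sum_i\max\{x_i-2,0\}$.

(ii) Given $A$, let $w$ be a centered Gaussian vector with covariance $A^{-1}$, and put $R=\sum_iB_iww^\top B_i$. Then
\begin{equation}
\textstyle\E\sum_i\|B_i\|_A^2=\E\tr(A^{-1}R). \label{eq:R0}
\end{equation}
By (\ref{eq:squares}), part (i) applies to $M=\sum_iB_i^2/m$, whose trace is $N/m$. This gives
\begin{equation}
\textstyle\E\tr R=\E\tr\big(A^{-1}\sum_iB_i^2\big)\leq4N/\zeta. \label{eq:R1}
\end{equation}

Bessel's inequality gives $x^\top Rx\leq\frac12(\|x\|^2\|w\|^2+(x^\top w)^2)$. Let $\Pi$ be the orthogonal projection onto $w^\perp$, and put $M_w=2\Pi R\Pi/\|w\|^2$. It follows that
\begin{equation}
0\preceq M_w\preceq I,\qquad R\preceq\|w\|^2M_w+2ww^\top. \label{eq:R2}
\end{equation}

Now condition on $w$. The density of $A$ becomes proportional to $(\det A)^{\zeta+1/2}e^{-\langle S,A\rangle}$, with $S=I+\frac12ww^\top$. Thus $S^{1/2}AS^{1/2}\sim\Wi(d,\zeta+\frac12)$. The scheme makes $N$ adaptive linear measurements of this matrix, $M_w$ is a function of their outcomes, and $S^{1/2}M_wS^{1/2}=M_w$. Applying (i) again gives
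\[
\zeta\,\E[\tr(A^{-1}M_w)\,|\,w]\leq2\,\E[\tr M_w\,|\,w]+2N/m.
\]
Multiply by $\|w\|^2$ and take expectations. By (\ref{eq:R1}) and $\E\|w\|^2=d/\zeta\leq2m/\zeta$, the right-hand side becomes at most $20N/\zeta$. Finally, $\E[w^\top A^{-1}w]=\E\tr A^{-2}\leq2md/\zeta^3$. Combining these bounds with (\ref{eq:R0}) and (\ref{eq:R2}) proves (ii).

(iii) Given the first $i-1$ answers, $B_i$ is a fixed direction in the remaining affine space. Since $\zeta\geq3$, the density $p$ is $C^2$ on $\Sym^d$. Its second derivative along $B_i$ equals $(\langle\zeta A^{-1}-I,B_i\rangle^2-\zeta\|B_i\|_A^2)\,p(A)$ and integrates to zero over that space.
\end{proof}

\subsubsection{Main Results}

\begin{theorem}[Estimating the Optimal Value]\label{thm:value}
There are absolute constants $0<c_0<1/2$ and $C_0\geq3$ with the following property. Let $\zeta\geq C_0$, $d\leq N\leq c_0d^2$ and $A\sim\Wi(d,\zeta)$. Consider a scheme of length $N$ with $B_1=I/\sqrt d$, and a function $\hat f$ of its record. If $\delta>0$ and $\Prob(|f(A)-\hat f|\leq\delta/\zeta)\geq0.9$, then
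\begin{equation}
\delta\geq\zeta^{-3}\exp\big(-C_0(1+\zeta N/d^2)\big). \label{eq:value}
\end{equation}
\end{theorem}

\begin{proof}
Put $\chi=50N/d^2+10/\zeta$. Choose $c_0$ small and $C_0$ large enough that $\chi\leq6000^{-2}$.

\emph{Step 1: An unobserved direction close to rank one.} Let $\xi$ be uniform on the unit sphere and independent of $A$. Decompose
\[
\xi\xi^\top=\Delta+B,\qquad\Delta=\textstyle\sum_i(\xi^\top B_i\xi)B_i,\qquad B\in W(\tau),
\]
and put $\Lambda=\langle\zeta A^{-1}-I,\Delta\rangle$. The matrices $B_2,\dots,B_N$ are traceless. By (\ref{eq:sphere1}), (\ref{eq:moments}), Lemma~\ref{lem:share}(ii) and $m\leq\zeta+d$,
\begin{align}
\E\|\Delta\|_A^2&=\frac{\E\tr A^{-2}+2\,\E\sum_i\|B_i\|_A^2}{d(d+2)}\nonumber\\
&\leq\frac{40N+10md/\zeta}{d^2\zeta^2}\leq\frac{\chi}{\zeta^2}. \label{eq:Delta}
\end{align}
The same use of (\ref{eq:sphere1}), with Lemma~\ref{lem:share}(iii), gives
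\begin{equation}
\E\Lambda^2=\zeta\,\E\|\Delta\|_A^2\leq\chi/\zeta. \label{eq:Lambda}
\end{equation}

\emph{Step 2: Accuracy makes $f$ nearly affine along $B$.} Let $\beta_j$ be the eigenvalues of $A^{-1/2}BA^{-1/2}$, and let $\omega_j$ be the squared coordinates of $A^{-1/2}b$ in a corresponding orthonormal eigenbasis. Whenever $A-tB\succ0$,
\begin{equation}
f(A-tB)=\sum_j\frac{\omega_j}{1-t\beta_j}. \label{eq:pencil}
\end{equation}
Put $\sigma^2=\sum_j\omega_j\beta_j^2$.

For fixed $\xi$, the maps $A\mapsto A\pm sB$ preserve Lebesgue measure, $B$ and $\hat f$, by Lemma~\ref{lem:shear}(ii). Integrating the derivative of $p$ along $B$ therefore gives, for $s>0$,
\begin{align*}
\E_\xi\!\int|p(A\pm sB)-p(A)|\,dA&\leq s\,\E|\langle\zeta A^{-1}-I,B\rangle|\\
&=s\,\E|\zeta\xi^\top\! A^{-1}\xi-1-\Lambda|\leq3s.
\end{align*}
Take $s=1/100$. With probability at least $1-0.3-0.06=0.64$, the three matrices $A$ and $A\pm sB$ are positive definite and their values of $f$ are all within $\delta/\zeta$ of the same number $\hat f$. By (\ref{eq:pencil}), the second difference of these three values is at least $2s^2\sigma^2$. So on this event
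\begin{equation}
\sigma^2\leq2\cdot10^4\,\delta/\zeta. \label{eq:sigma}
\end{equation}

\emph{Step 3: A typical event.} By Markov's inequality, (\ref{eq:Delta}) and (\ref{eq:Lambda}), each of the five inequalities
\begin{gather*}
f(A)\leq\frac{100}\zeta,\qquad\frac1{200\zeta}\leq\xi^\top A^{-1}\xi\leq\frac{100}\zeta,\\
\|\Delta\|_A\leq10\sqrt\chi/\zeta,\qquad|\Lambda|\leq10\sqrt{\chi/\zeta}
\end{gather*}
fails with probability at most $0.01$. Let $\mathcal G$ be the event on which they and (\ref{eq:sigma}) all hold. Then $\Prob(\mathcal G)\geq1/2$.

Put $T=300\zeta$ and
\begin{equation}
A_t=A+t\Delta=(A-tB)+t\xi\xi^\top. \label{eq:At}
\end{equation}
On $\mathcal G$ we have $\|\Delta\|_A\leq1/(600\zeta)$. For $0\leq t\leq T$, this implies $A_t\succeq A/2$. Since $\ln(1+x)\geq x-x^2$ for $|x|\leq1/2$, it also implies
\begin{equation}
\ln\frac{p(A_t)}{p(A)}\geq t\Lambda-\zeta t^2\|\Delta\|_A^2\geq-K,\qquad K=10^7\chi\zeta. \label{eq:cost}
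\end{equation}
Moreover, $\beta=\max_j\beta_j$ is within $\|\Delta\|_A$ of $\xi^\top A^{-1}\xi$, so $1/T\leq\beta\leq101/\zeta$.

\emph{Step 4: Moving close to a singular matrix.} Put $\eta=2\cdot10^9\zeta^2\delta$, so that $T^2\sigma^2\leq\eta/\zeta$ on $\mathcal G$. If $\eta>1/4$, then (\ref{eq:value}) holds for large $C_0$. Assume $\eta\leq1/4$. On $\mathcal G$, the interval
\[
J=\{t:\eta\leq1-t\beta\leq2\eta\}
\]
lies in $[\zeta/202,T]$ and has length at least $\eta\zeta/101$.

Let $t\in J$. Then $A-tB\succ0$. For $x\leq1-\eta$ we have $1/(1-x)\leq2+4x^2/\eta$, so (\ref{eq:pencil}) gives
\begin{equation}
f(A-tB)\leq2f(A)+4T^2\sigma^2/\eta\leq204/\zeta. \label{eq:bounded}
\end{equation}
On the other hand, some $v\neq0$ satisfies $v^\top(A-tB)v\leq2\eta\,v^\top Av\leq4\eta\,v^\top A_tv$. By (\ref{eq:At}), the minimum of $v^\top(A-tB)v/(v^\top A_tv)$ equals $1-t\xi^\top A_t^{-1}\xi$. Hence
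\begin{equation}
0<1-t\,\xi^\top A_t^{-1}\xi\leq4\eta. \label{eq:rare1}
\end{equation}
The Sherman--Morrison formula reads
\[
f(A-tB)=f(A_t)+\frac{t\,(\xi^\top A_t^{-1}b)^2}{1-t\,\xi^\top A_t^{-1}\xi}.
\]
Together with (\ref{eq:bounded}), (\ref{eq:rare1}) and $t\geq\zeta/202$, it forces
\begin{equation}
|\xi^\top A_t^{-1}b|\leq410\sqrt\eta/\zeta. \label{eq:rare2}
\end{equation}

\emph{Step 5: Such configurations are rare.} Let $\mathcal R$ be the set of triples $(A',\xi,t)$, with $A'\succ0$ and $0\leq t\leq T$, that satisfy (\ref{eq:rare1}) and (\ref{eq:rare2}) with $A'$ in place of $A_t$. For fixed $\xi$ and $t$, the map $A\mapsto A_t$ preserves Lebesgue measure, by (\ref{eq:At}) and Lemma~\ref{lem:shear}(ii). Step 4 and (\ref{eq:cost}) therefore give
\begin{align*}
\frac{\eta\zeta}{202}&\leq e^K\,\E_\xi\int_0^T\!\!\int p(A_t)\,\ind_{\mathcal R}(A_t,\xi,t)\,dA\,dt\\
&=e^K\,\E\int_0^T\ind_{\mathcal R}(A,\xi,t)\,dt.
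\end{align*}
The scheme no longer appears in the last expression. For fixed $(A,\xi)$, condition (\ref{eq:rare1}) confines $t\in[0,T]$ to a set of length at most $4\eta T$. Condition (\ref{eq:rare2}) does not involve $t$, and by (\ref{eq:sphere2}) and (\ref{eq:moments}) it has probability at most $1230\sqrt{\eta\zeta}$. Thus
\[
1/202\leq1200\cdot1230\,e^K\sqrt{\eta\zeta}.
\]
Since $\eta\zeta=2\cdot10^9\zeta^3\delta$ and $K=10^7(50\zeta N/d^2+10)$, this proves (\ref{eq:value}) for $C_0$ large enough.
\end{proof}

For $\zeta=0$ the density does not vanish at the singular matrices, and a single unobserved direction is enough.

\begin{theorem}[One Missing Measurement]\label{thm:last}
Let $A\sim\Wi(d,0)$. Consider a scheme of length $N<\dim\Sym^d$ and a function $z\in\R^d$ of its record. For $\lambda,T,s>0$ and $r\geq0$, the event
\[
\mathcal E=\{A\succeq\lambda I,\ \tr A\leq T,\ \|Az-b\|\leq r\}
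\]
satisfies
\begin{equation}
\Prob(\mathcal E)\leq\frac{2r}{\lambda s}+2Td^{3/2}(r+2Ts). \label{eq:last}
\end{equation}
In particular, $\Prob(Az=b)=0$.
\end{theorem}

\begin{proof}
Choose $B=B(\tau)\in W(\tau)$ with $\|B\|_F=1$ and $\tr B\geq0$. The maps $A\mapsto A-tB$ preserve Lebesgue measure, $B$ and $z$. Moreover, $p(A-tB)\geq p(A)$ whenever $t\geq0$ and $A-tB\succ0$. Split $\mathcal E$ into $\mathcal E_1$, where $\|Bz\|>s$, and $\mathcal E_2$, where $\|Bz\|\leq s$.

The residual $(A+tB)z-b$ is affine in $t$ with slope $Bz$. So, for each $A$, the set of $t$ with $A+tB\in\mathcal E_1$ has length at most $2r/s$. Since $A-tB\succ0$ for $A\in\mathcal E_1$ and $0\leq t<\lambda$,
\begin{align*}
\lambda\,\Prob(\mathcal E_1)&\leq\int_0^\lambda\!\!\int p(A-tB)\,\ind_{\mathcal E_1}(A)\,dA\,dt\\
&=\E\int_0^\lambda\ind_{\mathcal E_1}(A+tB)\,dt\leq2r/s.
\end{align*}

Now let $A\in\mathcal E_2$. The matrix $B$ has a positive eigenvalue, so $A-tB$ first becomes singular at some finite $t_*\geq\lambda$. Also
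\[
t_*=\|A-(A-t_*B)\|_F\leq\tr A+\tr(A-t_*B)\leq2T.
\]
Let $0<\eta<\lambda$ and $t_*-\eta<t<t_*$. The smallest eigenvalue of $A'=A-tB$ lies in $(0,\eta]$. A corresponding unit eigenvector $v$ satisfies
\begin{align*}
|v^\top b|&\leq|v^\top A'z|+\|A'z-b\|\\
&\leq\eta(1+r)/\lambda+r+2Ts=:\rho.
\end{align*}
Let $\mathcal R$ be the set of matrices $A'$ with these two properties. Shifting by $\eta I$ shows that $\Prob(A\succeq\eta I)=e^{-d\eta}$. By orthogonal invariance, the eigenvector of the smallest eigenvalue is, up to sign, uniform and independent of the spectrum. Hence $\Prob(A\in\mathcal R)\leq d^{3/2}\eta\rho$ by (\ref{eq:sphere2}), and
\begin{align*}
\eta\,\Prob(\mathcal E_2)&\leq\int_0^{2T}\!\!\int p(A-tB)\,\ind_{\mathcal R}(A-tB)\,dA\,dt\\
&\leq2Td^{3/2}\eta\rho.
\end{align*}
Dividing by $\eta$ and letting $\eta\to0$ proves (\ref{eq:last}). For the last claim, take $r=0$ and $s\to0$, and then let $\lambda\to0$ and $T\to\infty$.
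\end{proof}

\subsection{Polygonal Paths That Identify the Map}

The next lemma is an elementary instance of the maximal-rank statements for unions of lines that were initiated in \cite{HH}.

\begin{lemma}\label{lem:path}
There is a polygonal path in $\R^n$, starting at the origin and having $\lceil n(n+3)/4\rceil$ segments, on which no nonzero polynomial of degree at most two vanishes identically.
\end{lemma}

\begin{proof}
Use homogeneous coordinates, with $d=n+1$. For a chain of vertices $x_0,\dots,x_j\in\R^d$, let $W_j$ be the space of $A\in\Sym^d$ such that
\begin{equation}
x_i^\top Ax_i=0,\qquad x_{i-1}^\top Ax_i=0 \label{eq:chain}
\end{equation}
for all vertices and all consecutive pairs. These are the quadratic forms that vanish on every link $\mathrm{span}(x_{i-1},x_i)$. Let $r_j$ be the minimum of $\dim W_j$. It is attained by generic chains, that is, outside a proper algebraic set. We have $r_0=n(n+3)/2$, and we claim that
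\begin{equation}
r_{j+1}\leq\max\{r_j-2,0\}. \label{eq:drop}
\end{equation}
This proves the lemma, because the vertices of a generic chain can be scaled to have last coordinate $1$, and the resulting path can be translated to start at the origin. The claim is clear if $r_j\leq1$, so let $r_j\geq2$.

First, $W_jx_j\neq\{0\}$ for generic chains. This is clear for $j=0$. For $j\geq1$, suppose otherwise. As the condition is a rank condition, $W_jx_j=\{0\}$ then holds on an open set of chains with $\dim W_j=r_j$. Replacing $x_j$ by $x_j+sx_{j-1}$ does not change $W_j$, so $W_jx_{j-1}=\{0\}$ as well. Now move $x_j$ smoothly, with $A\in W_j$ varying smoothly along with it. Differentiating (\ref{eq:chain}) shows that $\dot A\in W_j$. Hence $W_j$ is locally independent of $x_j$. Its forms then vanish on an open set, which contradicts $r_j\geq2$.

Fix such a generic chain, in which moreover any $d$ or fewer vertices are linearly independent. For $A\in W_j$, put $q_A(x)=x^\top Ax$ and $\ell_A(x)=x_j^\top Ax$. If (\ref{eq:drop}) fails, the two conditions added by a new vertex $x$ are dependent on $W_j$ for every $x$. This means that
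\[
q_A\,\ell_{A'}=q_{A'}\,\ell_A\qquad\text{for all }A,A'\in W_j.
\]
Some $\ell_{A'}$ is nonzero, so $A\mapsto\ell_A$ is injective. Since $r_j\geq2$, unique factorization gives a fixed linear form $\varphi$ with $q_A=\varphi\,\ell_A$ for all $A\in W_j$. Differentiating at $x_j$, where $\ell_A$ vanishes, gives $\varphi(x_j)=2$.

Each link therefore lies in $\ker\varphi$ or in $U=\bigcap_A\ker\ell_A$, and $\dim U=d-r_j$. Not all vertices lie in $U$, since otherwise $W_j$ would contain a nonzero form $\ell_A^2$, which $\varphi$ does not divide. On the other hand, $x_j\in U\setminus\ker\varphi$. So links of both kinds occur, and some vertex lies in both subspaces. By general position,
\[
j+1\leq(d-1)+(d-r_j)-1.
\]
As (\ref{eq:chain}) consists of $2j+1$ equations, we obtain
\[
d(d+1)/2\leq r_j+2j+1\leq4d-5-r_j\leq4d-7.
\]
This says $d^2-7d+14\leq0$, which is false for every $d$.
\end{proof}

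\end{document}
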